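# Doubly Exponential Minimax Lower Bounds for Kronecker-Structured Dictionary Learning with Worst-Case Coefficient Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Kronecker-structured dictionary is the Kronecker product of an $m_1\times p_1$ and an $m_2\times p_2$ dictionary. The known lower bounds on the number of samples needed to learn it are linear in $d=m_1p_1+m_2p_2$. This paper determines how far these bounds can be improved when the coefficient covariance is known and the data covariance determines the dictionary. Consider any reference dictionary whose factors have full row rank and coherence at most $1/2$, with $2m_k\le p_k\le c\mu^2/\log(2\mu)$, where $\mu=\min(m_1,m_2)$ and $c$ is a small constant. We construct Gaussian coefficients that permit consistent estimation on a whole neighborhood of the reference, but whose minimax risk from $N$ samples decays no faster than $N^{-1/\kappa}$ with $\kappa=2^{\Omega(d)}$. This holds even without noise, and it makes the sample complexity doubly exponential in $d$. Conversely, $\kappa=2^{O(d)}$ is achievable whenever the data covariance determines the dictionary and fourth moments exist. With nonzero noise and a short linear dependence in one factor, the lower bound extends to sparse coefficients whose supports are revealed.

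## I. Introduction

Images and other matrix-valued signals are often represented with one dictionary for their rows and another for their columns. The resulting *Kronecker-structured* (KS) dictionary $A\otimes B$ is described by $d=m_1p_1+m_2p_2$ numbers, far fewer than an unstructured dictionary of the same size. One would like its sample complexity to be correspondingly small.

Shakeri, Bajwa and Sarwate [1] proved a local minimax lower bound of order $\sigma^2d/(N\|\Sigma_x\|_2)$ for arbitrary coefficient covariance $\Sigma_x$ and noise variance $\sigma^2$. Their proof reveals the coefficients to the estimator, and they suggested that withholding this side information should give stronger bounds. If the dictionary is not identifiable, the risk does not tend to zero at all. In this paper we ask how much stronger the bound can be when the dictionary *is* identifiable.

The analysis in [1] builds on the bounds of Jung et al. [3] for unstructured dictionaries and was extended to higher-order tensors in [2]. All these bounds decay as $1/N$. Sufficient conditions for local recovery of KS dictionaries and their sums appear in [4], [5]. Closest to our work, Peng [6] obtains a slower rate for unstructured Bernoulli–Gaussian dictionaries with $p$ atoms: the minimax unsquared error is of order $N^{-1/(2p)}$. That slowdown comes from colliding atoms and disappears when the atoms are separated.

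Our main contribution is an exponentially smaller rate exponent, with separated atoms. For every reference dictionary satisfying (A1)–(A3) below, we construct a covariance under which the dictionary is identifiable on a neighborhood, yet $2^{2^{\Omega(d)}}$ samples with Gaussian coefficients are needed to learn it (Theorem 1). The exponent $2^{-\Theta(d)}$ is the worst possible for identifiable Gaussian models (Theorem 2). Under an extra condition on one factor, and with noise, the bound also holds for sparse coefficients with known supports (Theorem 3). Our coefficient distributions are built for the purpose, and they differ from the uniform-support model also studied in [1].

Repeated squaring is the classical source of large Łojasiewicz exponents; see [7, Example 1]. Two difficulties arise in using it here. First, a covariance imposes matrix equations on the atoms, so a sharp result requires $\Omega(n^2)$ successive squarings inside a few $n\times n$ matrices. The idea of extracting order $n^2$ scalar products from one matrix product, up to higher-order terms, is Strassen's [8]. We feed the products back into the inputs using the action of unimodular lattice maps on shift and modulation matrices [9]. Second, the minimax risk tends to zero only if *every* pair of dictionaries in the neighborhood is distinguishable. We arrange this by using both Kronecker factors.

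***Notational Convention:*** We write $[n]=\{1,\dots,n\}$. The columns (atoms) of $A$ and $B$ are $a_i$ and $b_j$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $a\wedge a'=aa'^T-a'a^T$. The symbols $c,c_*,c_0,C,C_0$ and the constants in $O(\cdot)$, $\Omega(\cdot)$, $\Theta(\cdot)$ are positive and absolute.

## II. Background and Problem Formulation

Let $m=m_1m_2$, $p=p_1p_2$ and $\mu=\min(m_1,m_2)$. We observe $N$ independent copies of
$$y=Dx+\text{noise},\qquad D=A\otimes B,$$
where $A\in\mathbb R^{m_1\times p_1}$ and $B\in\mathbb R^{m_2\times p_2}$ have unit-norm columns. The noise is $\mathcal N(0,\sigma^2I_m)$ with known $\sigma$ and is independent of $x$. The true dictionary belongs to the set $\mathcal X(D_0,r)$ of such dictionaries with $\|D-D_0\|_F\le r$.

Label the factors so that $m_1p_1\ge m_2p_2$. We call the reference $D_0=A_0\otimes B_0$ *admissible* if:

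- **(A1)** $2m_k\le p_k\le c_*\mu^2/\log(2\mu)$ for $k=1,2$, where $c_*$ is sufficiently small.
- **(A2)** Distinct atoms of $A_0$, and of $B_0$, have inner product at most $1/2$ in absolute value.
- **(A3)** The first $m_1$ atoms of $A_0$, and the first $m_2$ atoms of $B_0$, form matrices with smallest singular value at least $\gamma\in(0,1]$.

Condition (A1) forces $\mu$ to be large, which we use freely. Condition (A2) is the restricted isometry property (RIP) of order 2 with constant $1/2$. After reordering, (A3) holds for some $\gamma$ whenever both factors have full row rank. We call the atoms in these first positions *basis atoms*.

### A. Minimax risk analysis

The minimax risk is
$$\varepsilon^*=\inf_{\widehat D}\ \sup_{D\in\mathcal X(D_0,r)}\mathbb E\|\widehat D-D\|_F^2 .$$
We use Le Cam's two-point method [10]. If the laws of the data under $D_+,D_-\in\mathcal X(D_0,r)$ have Kullback–Leibler (KL) divergence at most $1/2$, then
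$$\varepsilon^*\ge\tfrac18\|D_+-D_-\|_F^2. \tag{1}$$
Indeed, the total variation distance is at most $1/2$ by Pinsker's inequality, and the two losses of any estimate sum to at least $\|D_+-D_-\|_F^2/2$.

For covariances $\Gamma_\pm\succeq\lambda I$ with difference $\Delta$, the sum of the two KL divergences is $\frac12\operatorname{tr}(\Gamma_+^{-1}\Delta\Gamma_-^{-1}\Delta)$. Hence
$$D_{KL}\big(\mathcal N(0,\Gamma_+)\,\|\,\mathcal N(0,\Gamma_-)\big)\le\|\Delta\|_F^2/(2\lambda^2). \tag{2}$$

### B. Coefficient distribution

The distribution of $x$ is known, with mean zero and covariance $\Sigma_x$. We call $\Sigma_x$ *identifying* on $\mathcal X(D_0,r)$ if the map
$$\Phi(D)=D\Sigma_xD^T$$
is injective there. For Gaussian coefficients this is necessary for $\varepsilon^*\to0$, and Theorem 2 shows that it is sufficient.

## III. Lower Bound for General Coefficients

**Theorem 1.** *Let $D_0$ be admissible. There are an integer $\kappa\ge2^{cd}$ and a positive definite $\Sigma_x$, with condition number at most $C\gamma^{-8}$, such that $\Sigma_x$ is identifying on $\mathcal X(D_0,\gamma)$ and, for $x\sim\mathcal N(0,\Sigma_x)$,*
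$$\varepsilon^*\ge\frac{r^2}{24}\,N^{-1/\kappa}$$
*for all $N\ge1$, $\sigma\ge0$ and $0<r\le\gamma$.*

The estimator $\widehat D=D_0$ ignores the data and has risk at most $r^2$. Reducing the risk to $r^2/48$ requires $N\ge2^{2^{cd}}$.

*Outline of Proof:* We design $\Phi(D)$ to reveal all but the last atom of each factor, and to reveal these two up to one binary ambiguity. If the ambiguity has size $t$, it goes undetected only when the other atoms of $A$ solve a system of matrix equations with input proportional to $t^2$. The system has no solution with nonzero input, so $\Phi$ is injective. It can, however, be solved up to an error $t^\kappa$, which gives two nearly indistinguishable dictionaries.

The formal proof uses three lemmas, proved in the Appendix. An *$n$-system* has finitely many real matrix unknowns, one of which is a scalar $\eta$, and equations
$$M_1M_2\pm M_3M_4\pm M_5M_6=0.$$
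Each factor is a constant matrix, an unknown or a transposed unknown, with at most $n$ rows and at most $n$ columns. The *weight* of the system is the total number of rows and columns of its unknowns. Its *length* is the number of unknowns plus the number of equations.

**Lemma 1.** *There are constants $c_0>0$ and $C_0\ge1$ with the following property. For integers $n\ge C_0$ and $\varrho\ge1$, there are an integer $L\ge c_0\varrho n^2$ and an $n$-system of weight at most $C_0\varrho n$ and length at most $C_0\varrho\log n$ such that:*

*(a) Every solution has $\eta=0$.*

*(b) For each $0\le\eta\le n^{-2}$, the other unknowns can be given values of Frobenius norm at most $C_0n^2\eta$ so that the Frobenius norms of the left-hand sides sum to at most $(n^2\eta)^{2^L}$.*

We now construct $\Sigma_x$. Identify $a\in\mathbb R^{m_1}$ with the linear form $\xi\mapsto a^T\xi$, and $b\in\mathbb R^{m_2}$ with $\zeta\mapsto b^T\zeta$. Products of vectors mean products of these forms. A linear combination of atoms is *fixed* if its coefficients depend only on $D_0$.

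*1) The last atoms.* Let $u$ be $a_{p_1-2}+a_{p_1-1}+a_{p_1}$ minus the fixed combination of basis atoms that makes $u=0$ at $A=A_0$. Then
$$[a_1,\dots,a_{p_1-1},u]=AT_A$$
for a fixed matrix $T_A$. By (A3), both $T_A$ and $T_A^{-1}$ have spectral norm at most $5/\gamma$.

Let $e$ be a fixed combination of $a_1,a_2$ that, at $A_0$, is a unit vector orthogonal to the last atom. Extend it to fixed combinations $e_1=e,e_2,\dots,e_{m_1}$ of basis atoms that are orthonormal at $A_0$. Define $w,T_B,f$ from $B$ as $u,T_A,e$ were defined from $A$.

*2) The equations.* Take the system of Lemma 1 with
$$n=\lfloor m_1/(15C_0)\rfloor,\qquad\varrho=\lfloor p_1/m_1\rfloor,$$
and put $\kappa=2^{L+1}$. Then $L=\Omega(m_1p_1)$, so $\kappa\ge\max\{4,2^{cd}\}$.

The atoms $a_i$ with $m_1<i\le p_1-3$ contain at least $p_1/5$ disjoint pairs. Each pair defines a *free form*: its sum, minus the fixed combination of basis atoms that makes the result vanish at $A_0$.

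Let $\mathbf e^1,\mathbf e^2,\mathbf e^3$ be columns listing the three consecutive groups of $n$ forms in $e_1,\dots,e_{3n}$. They are truncated to the length that a formula requires. For each $\alpha\times\beta$ unknown $M$ and each $j\in[3]$, reserve a column $Z_j$ of $\alpha$ free forms and a column $Z'_j$ of $\beta$ free forms. This uses at most $3C_0\varrho n\le p_1/5$ free forms. Their intended values are
$$Z_j=M\mathbf e^j,\qquad Z'_j=M^T\mathbf e^j. \tag{3}$$
List the following quadratic forms in $\xi$:

- (i) For each unknown, the six forms $(\mathbf e^i)^TZ_j-(Z'_i)^T\mathbf e^j$ with $i\ne j$.
- (ii) For each equation, its left-hand side with each product $M_1M_2$ replaced by $(M_1^T\mathbf e^1)^T(M_2\mathbf e^2)$, where the reserved columns are substituted for unknown factors according to (3).
- (iii) The form $u^2-p^3eZ_1$, where $Z_1$ is reserved for $\eta$.

By (A1), the list has at most $6C_0\varrho\log n+1\le\lfloor\mu/8\rfloor$ members. Choose disjoint sets $I_0,I_1,I_2,I_3,J_1,J_2,J_3\subset\{4,\dots,\mu\}$ of size $\lfloor\mu/8\rfloor$. Index the list as $(Q_l)_{l\in I_0}$, padding with zeros. Each $Q_l$ is a sum of at most $3n<m_1$ products of linear forms, so it vanishes at some $\xi\ne0$.

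*3) The covariance.* For $k\in[3]$, fix surjections $\pi_k^A:I_k\times J_k\to[p_1-1]$ and $\pi_k^B:I_k\times J_k\to[p_2-1]$. These exist by (A1). Put $J=J_1\cup J_2\cup J_3$, and define
$$R^A_j=\sum_{i\in I_k}a_i\,a_{\pi^A_k(i,j)},\qquad R^B_j=\sum_{i\in I_k}b_i\,b_{\pi^B_k(i,j)}\qquad(j\in J_k),$$
$$P_A=\sum_{i<p_1}a_i^2+u^2,\qquad P_B=\sum_{j<p_2}b_j^2+w^2.$$

A symmetric matrix $\Gamma$ on $\mathbb R^{m_1}\otimes\mathbb R^{m_2}$ splits uniquely into a symmetric$\otimes$symmetric part and a skew$\otimes$skew part. Specifying the first part is equivalent to specifying the polynomial $(\xi\otimes\zeta)^T\Gamma(\xi\otimes\zeta)$. We prescribe the two parts of $\Phi(D)$ to be
$$F=P_AP_B+\delta\Big[\sum_{j\in J}\big(R^A_jb_j^2+a_j^2R^B_j\big)+ef(uf-ew)+w\sum_{l\in I_0}b_lQ_l\Big], \tag{4}$$
$$\delta\sum_{i=1}^{\mu}(a_i\wedge a_{i+1})\otimes(b_i\wedge b_{i+1})\qquad(\text{indices modulo }\mu). \tag{5}$$
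Every term is a fixed combination of products of two columns of $AT_A$ and two columns of $BT_B$. So (4) and (5) are realized by
$$\Sigma_x=T(I_p+\delta K)T^T,\qquad T=T_A\otimes T_B,$$
for a fixed symmetric $K$. The identity contributes $P_AP_B$.

We take $K=\sum_\nu K_\nu$, with one symmetric piece for each summand of (5), each product of four atoms in the sum over $J$, the term $ef(uf-ew)$, and each term $wb_lQ_l$. Set
$$\delta=\min\Big\{1,\ \big(2\textstyle\sum_\nu\|K_\nu\|_2\big)^{-1}\Big\}.$$
Then $\Sigma_x$ is positive definite, with condition number at most $3(5/\gamma)^8$.

**Lemma 2.** *This $\Sigma_x$ is identifying on $\mathcal X(D_0,\gamma)$.*

**Lemma 3.** *Let $0<r\le\gamma$, $0<\tau\le1$ and $t=r\tau/(3\sqrt{p_1+p_2})$. There are $D_\pm\in\mathcal X(D_0,r)$ with*
$$\|D_+-D_-\|_F^2\ge r^2\tau^2/3,\qquad\|\Phi(D_+)-\Phi(D_-)\|_F\le t^\kappa,\qquad\Phi(D_\pm)\succeq\tfrac12\gamma^4I_m.$$

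*Proof of Theorem 1.* Identifiability is Lemma 2. Apply Lemma 3 with $\tau^2=N^{-1/\kappa}$. Since $t\le\gamma\tau/3$ and $\kappa\ge4$, inequality (2) bounds the divergence of $N$ observations by
$$2Nt^{2\kappa}/\gamma^8\le2\cdot3^{-2\kappa}<1/2.$$
Now (1) gives $\varepsilon^*\ge r^2\tau^2/24$. ∎

### A. A matching bound on the exponent

**Theorem 2.** *Consider any dimensions, any KS reference $D_0$ and any $r>0$. Suppose that $x$ has finite fourth moments and that $\Sigma_x$ is identifying on $\mathcal X(D_0,r)$. Then*
$$\varepsilon^*\le C'N^{-1/\kappa'},\qquad\kappa'=2^{24d+84},$$
*where $C'$ depends on the model but not on $N$.*

We use the effective Łojasiewicz inequality of Basu and Mohammad-Nezhad [7, Theorem 1] in the following form. Let a compact semialgebraic subset of $\mathbb R^k$ be defined by polynomials of degree at most $q$, where $q\ge2$. Let $g,h$ be polynomials of degree at most $q$ such that, on this set, $h=0$ implies $g=0$. Then $|g|^\beta\le C_1|h|$ on the set, for some finite $C_1$ and some $\beta\le(8q)^{2(k+7)}$.

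*Proof of Theorem 2.* Apply the inequality to the tuples $(A,B,A',B')\in\mathbb R^{2d}$ that represent two members $D,D'$ of $\mathcal X(D_0,r)$, with $g=\|D-D'\|_F^2$ and $h=\|\Phi(D)-\Phi(D')\|_F^2$. All degrees are at most 8, and $g$ is bounded. Hence $g^{\kappa'}\le C_2h$ for a finite $C_2$.

Let $\widehat\Gamma$ be the empirical second-moment matrix, and let $\widehat D$ be a measurable minimizer of $\|\Phi(\cdot)+\sigma^2I_m-\widehat\Gamma\|_F$ over $\mathcal X(D_0,r)$. The triangle inequality gives
$$\mathbb E\|\Phi(\widehat D)-\Phi(D)\|_F^2\le4\,\mathbb E\|\widehat\Gamma-\mathbb E\widehat\Gamma\|_F^2\le4\,\mathbb E\|y\|_2^4/N.$$
The fourth moment is bounded uniformly in $D$, and Jensen's inequality finishes the proof. ∎

## IV. Lower Bound for Sparse Coefficients

The same covariance can be generated by sparse vectors. The lower bound then survives the support side information considered in [1].

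**Theorem 3.** *Let $D_0$ be admissible. Suppose that the sum of the last three atoms of $B_0$ is a linear combination of $k_0$ basis atoms. Let $\Sigma_x$ and $\kappa$ be as constructed for Theorem 1. There is a finite mixture of centered Gaussians, with covariance $\Sigma_x$ and at most $2(k_0+5)m_1$ nonzero entries, for which*
$$\varepsilon^*\ge\frac{r^2}{24}\min\Big\{1,\ \big(\sigma^4/N\big)^{1/\kappa}\Big\}$$
*for all $N\ge1$, $\sigma>0$ and $0<r\le\gamma$. This holds even if the estimator is given the support of every coefficient vector.*

For example, let $B_0$ begin with the identity and end with three atoms that have disjoint supports, each with four entries equal to $1/2$. Then $k_0=12$, and for square data the sparsity is at most $34\sqrt m$.

**Lemma 4.** *Under the assumptions of Theorem 3, $\Sigma_x=\sum_{\nu=1}^H\Sigma_\nu$ with $H\le2p$, where each $\Sigma_\nu\succeq0$ is supported on at most $2(k_0+5)m_1$ coordinates. Every pair $D_\pm$ constructed in Lemma 3 satisfies*
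$$\sum_\nu\|D_+\Sigma_\nu D_+^T-D_-\Sigma_\nu D_-^T\|_F\le t^\kappa.$$

*Proof of Theorem 3.* Draw $\nu$ uniformly from $[H]$, and then draw $x\sim\mathcal N(0,H\Sigma_\nu)$. This gives the stated covariance and sparsity. Reveal $\nu$, which determines the support almost surely. By (2) and Lemma 4, the divergence of one pair $(\nu,y)$ is at most
$$\frac{Ht^{2\kappa}}{2\sigma^4}\le\frac{p\,\tau^{2\kappa}}{81(p_1+p_2)^2\sigma^4}\le\frac{\tau^{2\kappa}}{81\sigma^4}.$$
Take $\tau^2=\min\{1,(\sigma^4/N)^{1/\kappa}\}$ and apply (1). ∎

## V. Discussion and Conclusion

Table I compares the bounds. Around every admissible reference, the worst rate among identifiable Gaussian models is $N^{-2^{-\Theta(d)}}$.

**Table I.** Order-wise bounds on the minimax risk for admissible $D_0$ and $r\le\gamma$.

| Coefficients | Side information | Bound |
|---|---|---|
| Any covariance [1], [2] | Coefficients | Lower: $\min\{r^2,\ \sigma^2d/(N\lVert\Sigma_x\rVert_2)\}$ |
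| Gaussian of Theorem 1 | None | Lower: $r^2N^{-1/\kappa}$, with $\kappa=2^{\Omega(d)}$ |
| Sparse mixture of Theorem 3 | Supports | Lower: $r^2\min\{1,(\sigma^4/N)^{1/\kappa}\}$ |
| Identifying covariance, finite fourth moments | None | Upper: $C'N^{-1/\kappa'}$, with $\kappa'=2^{O(d)}$ |

No argument that reveals the coefficients can detect this behavior. Given the coefficients in Theorem 1, least squares has risk $m\sigma^2\operatorname{tr}(\Sigma_x^{-1})/(N-p-1)$ for $N\ge p+2$. Theorem 1 also has no unstructured overcomplete counterpart. For $p>m\ge3$, no covariance is identifying on an unstructured neighborhood, because $p(m-1)>m(m+1)/2$.

Our lower bounds concern worst-case covariances and say nothing about typical ones. It remains open whether the same behavior can occur with square factors, or with constant sparsity $s$ and factors satisfying the RIP of order $2s$.

## Appendix

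### A. Proof of Lemma 1

Notation in this subsection is local. Let $q$ be the power of 4 with $n/16<q\le n/4$. We use complex $q\times q$ unknowns, stored as real and imaginary parts.

Call an operation *cheap* if it can be evaluated through auxiliary unknowns, each defined from earlier ones by an equation, with total weight $O(n)$ and length $O(\log n)$. Sums, products, transposes and bounded compositions of cheap operations are cheap.

*Step 1: a product that averages levels.* Index coordinates by $0,\dots,q-1$, and let $\omega=e^{2\pi\mathrm i/q}$. Let $S$ be the cyclic shift $j\mapsto j+1$, and let $V=\operatorname{diag}(\omega^j)$. For $g=(a,b)\in\mathbb Z^2$ put $E_g=S^aV^b$. As $g$ ranges over residues modulo $q$, these unitary matrices form an orthogonal basis. Supports and coefficients will refer to this basis.

Write $\doteq$ for equality up to a factor of modulus one. With $U=(\omega^{jk}/\sqrt q)_{j,k}$ and $W=\operatorname{diag}(e^{\pi\mathrm ij^2/q})$, direct calculation gives
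$$E_gE_{g'}\doteq E_{g+g'},\qquad E_{(a,b)}^T\doteq E_{(-a,b)},$$
$$U^{-1}E_{(a,b)}U\doteq E_{(b,-a)},\qquad WE_{(a,b)}W^{-1}\doteq E_{(a,a+b)}.$$
So $\Psi(X)=WU^{-1}X^TUW^{-1}$ satisfies $\Psi(E_g)\doteq E_{Gg}$, where $G(a,b)=(b,a+b)$. The bilinear operation $X\star X'=\Psi^{-2}(X\,\Psi(X'))$ is cheap, and
$$E_g\star E_{g'}\doteq E_{g\circ g'},\qquad g\circ g'=G^{-2}g+G^{-1}g'.$$

Let $\phi=(1+\sqrt5)/2$, and call $\ell(a,b)=a+\phi b$ the *level* of $(a,b)$. Since $G^2=G+I$ and $\ell(Gg)=\phi\,\ell(g)$,
$$g\circ g=g,\qquad\ell(g\circ g')=\phi^{-2}\ell(g)+\phi^{-1}\ell(g'). \tag{6}$$
The two weights are positive and sum to one.

*Step 2: a long path.* Let $F_\iota$ denote the Fibonacci numbers. Take the largest odd $\iota$ for which $h=F_{\iota+2}$ satisfies $20h<q$. Then $h\ge q/60$. The vectors
$$v=(-F_{\iota+1},F_\iota),\qquad v'=(F_{\iota+2},-F_{\iota+1})$$
have positive levels $\phi^{-\iota}$ and $\phi^{-\iota-1}$.

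On the lattice strip $0\le b<h$, define the successor of $(a,b)$ by adding $v$ if $b<F_{\iota+1}$, and $v'$ otherwise. This is a bijection of the strip. It adds $F_\iota$ to $b$ modulo $h$, so $h$ steps visit every value of $b$ once. By Cassini's identity, their total displacement is $F_{\iota+1}v+F_\iota v'=(1,0)$. Therefore the orbit $(g_j)_{j\in\mathbb Z}$ of $g_0=0$ lists the entire strip in order of strictly increasing level.

Put $\Lambda=h^2$ and
$$\mathcal B=\{(a,b):|a|\le2h,\ 0\le b<h\}.$$
The points $g_0,\dots,g_\Lambda$ have levels in $[0,h]$, so they lie in $\mathcal B$. The points of $\mathcal B$, their successors and their $\circ$-products all lie in $[-10h,10h]^2$. Distinct points of this square are distinct modulo $q$, so no wrap-around occurs below.

*Step 3: restriction to a box is cheap.* We first treat triangular truncation. Suppose the rows and columns of an $n'\times n'$ matrix carry the same labelling $\lambda$, which takes each value in $\{0,\dots,4^k-1\}$ equally often. We want to keep just the entries with $\lambda(i)\ge\lambda(j)$.

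If $k=0$, there is nothing to do. Otherwise split the matrix into 16 blocks according to the leading base-4 digits of the labels. Each off-diagonal block is kept or erased entirely. Sort the four diagonal blocks by label and copy them into the four quadrants of one $(n'/2)\times(n'/2)$ matrix. With the remaining digits as labels, this is a problem of the same kind. Solve it recursively and copy the blocks back.

Each round uses $O(1)$ sums and products with selection matrices. The total weight is $O(n'+n'/2+\cdots)=O(n')$, and the length is $O(k)$.

By embedding a $q\times q$ matrix with an offset in a $4q\times4q$ matrix, we can thus cheaply keep the entries with $i-j\ge a_0$, for any $|a_0|\le q$. The nonzero entries of $E_{(a,b)}$ have $i-j\equiv a\pmod q$. So restricting $a$ to an interval modulo $q$ is a signed sum of at most six such truncations. Conjugation by $U$ does the same for $b$. Hence the projection $\Pi_{\mathcal R}$ onto the coefficients in any box $\mathcal R\subseteq\mathcal B$ is cheap.

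Split $\mathcal B$ into $\mathcal B_1$, where $b<F_{\iota+1}$, and the remainder $\mathcal B_2$. The cheap map
$$\mathcal S(X)=E_v\,\Pi_{\mathcal B_1}X+E_{v'}\,\Pi_{\mathcal B_2}X$$
erases the coefficients outside $\mathcal B$. It moves each remaining coefficient to the successor point, up to a phase.

*Step 4: the system.* Use unknowns $Y_0,\dots,Y_\varrho$ and $Z_1,\dots,Z_\varrho$. Require each $Y_i$ to commute with $S$ and $V$, which means that $Y_i=\eta_iI$ for a complex scalar $\eta_i$. Through the top-left entries, require $\eta_0=\eta$ and $\eta_\varrho=0$. For $i\in[\varrho]$, require
$$Z_i=\Pi_{\mathcal B}Z_i,\qquad Z_i+Y_iE_{g_\Lambda}=Y_{i-1}+\mathcal S(Z_i\star Z_i). \tag{7}$$
The weight and length are as claimed. Set $L=\varrho\Lambda=\Omega(\varrho n^2)$.

To prove (a), suppose that $\eta_i=0$ and $Z_i\ne0$. Let $g_\alpha$ and $g_\beta$ be the lowest and highest points in the support of $Z_i$. By (6), the support of $Z_i\star Z_i$ has levels between theirs. Its coefficient at $g_\beta$ is nonzero, since only the pair $(g_\beta,g_\beta)$ contributes. Thus $\mathcal S(Z_i\star Z_i)$ is supported on $g_{\alpha+1},\dots,g_{\beta+1}$ and is nonzero at $g_{\beta+1}$.

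It follows that $Z_i-\mathcal S(Z_i\star Z_i)$ has nonzero coefficients at both $g_\alpha$ and $g_{\beta+1}$. But (7) says that it equals $\eta_{i-1}E_0$, a contradiction. So $\eta_i=0$ implies $Z_i=0$, and then $\eta_{i-1}=0$. Backward induction gives $\eta=0$.

To prove (b), suppose that $\theta=\Lambda|\eta_{i-1}|\le1$. We seek $Z_i=\sum_{j=0}^{\Lambda-1}z_jE_{g_j}$ and write $z_\Lambda=\eta_i$. By (6), equation (7) becomes $z_0=\eta_{i-1}$ together with
$$z_{j+1}=\sum_{\substack{0\le\alpha,\beta<\Lambda\\ g_\alpha\circ g_\beta=g_j}}\chi_{\alpha\beta}\,z_\alpha z_\beta\qquad(0\le j<\Lambda), \tag{8}$$
where $|\chi_{\alpha\beta}|=1$. Each sum has at most $\Lambda$ terms, because $\alpha$ determines $\beta$. In each term, (6) forces either $\alpha=\beta=j$ or $\max(\alpha,\beta)>j$. In both cases $2^\alpha+2^\beta\ge2^{j+1}$.

The right side of (8) therefore maps the polydisc
$$|z_j|\le\theta^{2^j}/\Lambda\qquad(1\le j\le\Lambda)$$
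into itself. Brouwer's theorem gives a solution with $\Lambda|\eta_i|\le(\Lambda|\eta_{i-1}|)^{2^\Lambda}$.

Starting from $\eta_0=\eta$, we satisfy every equation except $\eta_\varrho=0$. Its real and imaginary residuals sum to at most $\Lambda|\eta_\varrho|\le(n^2\eta)^{2^L}$.

Finally, all $|z_j|\le\eta$, so $\|Z_i\|_2\le\Lambda\eta\le1$ and $\|Z_i\star Z_i\|_F\le\|Z_i\|_F\le n^2\eta$. The constants used are unitary or select entries, and the recursion in Step 3 only rearranges or erases entries. Every unknown therefore has Frobenius norm $O(n^2\eta)$. ∎

### B. Proof of Lemma 2

We use an elementary fact.

**(F)** If $\ell_1,\dots,\ell_k$ are independent linear forms and $\sum_i\ell_ih_i=0$ for linear forms $h_i$, then every $h_i$ lies in $\operatorname{span}\{\ell_1,\dots,\ell_k\}$.

To see this, extend the $\ell_i$ to a basis and compare coefficients.

For $D=A\otimes B\in\mathcal X(D_0,\gamma)$, put $\alpha=\langle A,A_0\rangle/p_1$ and $\beta=\langle B,B_0\rangle/p_2$. Then $\|D-D_0\|_F^2=2p(1-\alpha\beta)$. After changing the signs of both factors if necessary, $\alpha,\beta\in(0,1]$. Hence
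$$\|A-A_0\|_F^2=2p_1(1-\alpha)\le\gamma^2/p_2\le\gamma^2/16,$$
and likewise for $B$. So the basis atoms are independent, the $e_i$ form a basis, and $P_A,P_B$ are positive definite.

Suppose that $\Phi(D)=\Phi(D')$. Primes mark quantities belonging to $D'$, and $\Delta$ denotes an unprimed quantity minus its primed version.

*Step 1: the first $\mu$ atoms agree.* The matrices $b_i\wedge b_{i+1}$ are independent, so (5) determines the space spanned by the $a_i\wedge a_{i+1}$.

An element $\sum_ic_i\,a_i\wedge a_{i+1}$ has rank at most two exactly when its exterior square vanishes. On a cycle of length at least five, this means that $c_ic_j=0$ for every two disjoint edges. The elements of rank at most two therefore form the union of the planes
$$a_i\wedge\operatorname{span}\{a_{i-1},a_{i+1}\}.$$
This union determines the planes. Intersecting the ranges of the nonzero elements of the $i$th plane gives the line $\mathbb Ra_i$.

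Thus, for each $i\le\mu$, we have $a_i'=\pm a_j$ for some $j\le\mu$. Every atom is within $1/4$ of its reference atom, while (A2) separates distinct signed reference atoms by at least 1. So $a_i'=a_i$. Similarly $b_i'=b_i$ for $i\le\mu$.

Choose $\xi_j,\zeta_j$ with $a_i(\xi_j)=b_i(\zeta_j)=\mathbf 1\{i=j\}$ for $i,j\le\mu$.

*Step 2: the remaining atoms of $A$.* By (4),
$$F(\cdot,\zeta_3)=P_B(\zeta_3)P_A,\qquad F(\cdot,\zeta_j)=P_B(\zeta_j)P_A+\delta R_j^A\quad(j\in J).$$
The first identity gives $P_{A'}=\lambda P_A$ for some $\lambda$. The second then shows that $\Delta R_j^A$ is a multiple of $P_A$. It vanishes at $\xi_3$, so it is zero.

By (F) and the surjectivity of $\pi_k^A$, each $\Delta a_i$ with $i<p_1$ lies in the span of the atoms indexed by $I_k$, for every $k\in[3]$. These spans are independent, so $\Delta a_i=0$.

Now $(\lambda-1)P_A=u'^2-u^2$ has a nontrivial zero. Hence $\lambda=1$ and $u'=\pm u$. In particular, the forms $Q_l$ agree for the two dictionaries.

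*Step 3: the remaining atoms of $B$.* Let $V_k=\operatorname{span}\{b_i:i\in I_k\}$ for $0\le k\le3$, and set $R_3^B=0$. For $j\in J\cup\{3\}$, evaluating $\Delta F=0$ at $\xi_j$ gives
$$P_A(\xi_j)\,\Delta P_B+\delta\,\Delta R_j^B+\delta\,\Delta w\sum_{l\in I_0}Q_l(\xi_j)b_l=0.$$
Use $j=3$ to eliminate $\Delta P_B$. We obtain $\Delta R_j^B=\Delta w\cdot h_j$ with $h_j\in V_0$.

For $j\in J_k$, the left side vanishes on the common kernel of $V_k$. One of the two factors on the right must then lie in $V_k$. So either $\Delta w\in V_k$ or $h_j\in V_0\cap V_k=\{0\}$.

A nonzero $\Delta w$ lies in at most one of $V_1,V_2,V_3$. Whether or not $\Delta w$ is zero, there are therefore two values of $k$ for which $\Delta R_j^B=0$ for all $j\in J_k$. By (F), $\Delta b_i=0$ for all $i<p_2$.

*Step 4: the last atoms.* The identity $\Delta F=0$ now reads
$$\Delta w\Big[P_A(w+w')-\delta e^2f+\delta\sum_lb_lQ_l\Big]+\delta\,ef^2\,\Delta u=0. \tag{9}$$
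If $\Delta w=0$, then $\Delta u=0$ and $D=D'$. Suppose that $\Delta w\ne0$. Choose $\zeta_*\in\operatorname{span}\{\zeta_1,\zeta_2\}$ with $f(\zeta_*)=1$.

If $\Delta u=0$, the bracket in (9) vanishes. Evaluating it at $\zeta_*$ makes $e^2$ a multiple of $P_A$, which is impossible. Hence $u'=-u\ne0$.

By (9), the linear form $\Delta w$ in $\zeta$ divides $ef^2u$. So $\Delta w=2tf$ for some $t\ne0$. Dividing (9) by $2f$ gives
$$t\Big[P_A(w+w')+\delta\sum_lb_lQ_l\Big]+\delta\,ef(u-te)=0.$$
Evaluate this at each $\zeta_l$ with $l\in I_0$, and at $\zeta_*$. We find that every $Q_l$, and also $e(u-te)$, is a multiple of $P_A$. Each of these forms has a nontrivial zero, so all of them vanish. In particular $u=te$.

Consider the six forms (i) belonging to one unknown. By (F), the entries of $Z_j$ lie in the span of the entries of $\mathbf e^i$ and $\mathbf e^j$, for both choices of $i\ne j$. Thus $Z_j=M_j\mathbf e^j$ for some matrix $M_j$. Similarly, the reserved column $Z'_i$ equals $\widetilde M_i^T\mathbf e^i$ for some $\widetilde M_i$. The forms (i) now say that $M_j=\widetilde M_i$ whenever $i\ne j$, so all six matrices coincide. This proves (3).

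The forms (ii) show that these matrices solve the $n$-system, and (iii) gives $\eta=t^2/p^3\ne0$. This contradicts Lemma 1(a). ∎

### C. Proof of Lemma 3

We first note how to move a pair of atoms. Let $a,a'$ be unit vectors with $|a^Ta'|\le1/2$, and let $\|z\|_2\le1/10$. Put $g=a+a'+z$, and let $h$ be the normalized component of $a-a'$ orthogonal to $g$. The vectors
$$g/2\pm\sqrt{1-\|g\|_2^2/4}\;h$$
have unit norm and sum to $g$. Since $1\le\|a\pm a'\|_2\le\sqrt3$, they are within $O(\|z\|_2)$ of $a$ and $a'$.

Take the assignment of Lemma 1(b) with $\eta=t^2/p^3$. Obtain $A_\pm$ from $A_0$ as follows, writing $a_*$ for the last atom of $A_0$.

- Leave the basis atoms unchanged.
- Move each pair in use so that its free form takes the value prescribed by (3). Each value has norm $O(n^2\eta)=O(t^2/p)$.
- Move atoms $p_1-2$ and $p_1-1$ so that their sum increases by $(1-\sqrt{1-t^2})\,a_*$.
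- Replace $a_*$ by the unit vector $\sqrt{1-t^2}\,a_*\pm te$.

Obtain $B_\pm$ from $B_0$ by the analogues of the last two operations, with $f$ in place of $e$. For $D_\pm=A_\pm\otimes B_\pm$ we then have $u=\pm te$ and $w=\pm tf$.

By (A1), $t$ is small. Each factor has therefore moved by at most $t+O(t^2)\le2t$ in Frobenius norm, and
$$\|D_\pm-D_0\|_F\le2t(\sqrt{p_1}+\sqrt{p_2})<r.$$
The separation is
$$\|D_+-D_-\|_F^2=2p-2(p_1-2t^2)(p_2-2t^2)\ge3t^2(p_1+p_2)=r^2\tau^2/3.$$

In (4), the term $ef(uf-ew)$ vanishes for both dictionaries. Every other term of (4) and (5) is the same for both, except the terms $wb_lQ_l$. Hence
$$F_+-F_-=2\delta tf\sum_lb_lQ_l.$$
The forms (i) and (iii) vanish. Each form (ii) equals $(\mathbf e^1)^TR\,\mathbf e^2$, where $R$ is the residual of the corresponding equation. Since the $e_i$ are orthonormal, the symmetric matrix of this form has Frobenius norm at most $\|R\|_F$. Consequently
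$$\|\Phi(D_+)-\Phi(D_-)\|_F\le2\delta t\sum_l\|Q_l\|_F\le2t\,(n^2\eta)^{2^L}\le t^\kappa. \tag{10}$$

Finally, $I_p+\delta K\succeq I_p/2$, and $A_\pm T_A$ and $B_\pm T_B$ contain the unchanged basis atoms. So $\Phi(D_\pm)\succeq\gamma^4I_m/2$. ∎

### D. Proof of Lemma 4

Each piece $K_\nu$ is supported on a coordinate set $\mathcal I_\nu\times\mathcal J_\nu\subseteq[p_1]\times[p_2]$. An equation involves at most $6n$ free forms, so $\mathcal I_\nu$ has at most $12n$ elements outside $[m_1]\cup\{p_1\}$. The set $\mathcal J_\nu$ has at most two elements other than $p_2$.

Let $\Pi_\nu$ be the diagonal projection onto $\mathcal I_\nu\times\mathcal J_\nu$. Then
$$I_p+\delta K=\sum_\nu\delta\big(\|K_\nu\|_2\Pi_\nu+K_\nu\big)+\Big(I_p-\delta\sum_\nu\|K_\nu\|_2\Pi_\nu\Big).$$
Each term of the first sum is positive semidefinite, and there are at most $\mu^2\le p$ of them. The last matrix is diagonal and positive, and we split it into $p$ single-entry matrices. Applying $M\mapsto TMT^T$ to all these terms gives the $\Sigma_\nu$.

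Multiplication by $T_A$ adds only basis indices and the last three indices to a support. Multiplication by $T_B$ adds only $k_0$ basis indices and the last three. Each $\Sigma_\nu$ is thus supported on at most
$$(m_1+3+12n)(k_0+5)\le2(k_0+5)m_1$$
coordinates.

The matrices $D_+T$ and $D_-T$ differ only in the signs of columns, so diagonal terms contribute equally under both. As in the proof of Lemma 3, only the pieces $wb_lQ_l$ contribute differently. The norms of these differences sum to at most $t^\kappa$, by (10). ∎

## References

[1] Z. Shakeri, W. U. Bajwa, and A. D. Sarwate, "Minimax lower bounds for Kronecker-structured dictionary learning," *Proc. IEEE ISIT*, 2016. arXiv:1605.05284.

[2] Z. Shakeri, W. U. Bajwa, and A. D. Sarwate, "Minimax lower bounds on dictionary learning for tensor data," *IEEE Trans. Inf. Theory*, 2018. arXiv:1608.02792.

[3] A. Jung, Y. C. Eldar, and N. Görtz, "On the minimax risk of dictionary learning," *IEEE Trans. Inf. Theory*, 2016. arXiv:1507.05498.

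[4] Z. Shakeri, A. D. Sarwate, and W. U. Bajwa, "Identifiability of Kronecker-structured dictionaries for tensor data," arXiv:1712.03471.

[5] M. Ghassemi, Z. Shakeri, A. D. Sarwate, and W. U. Bajwa, "Learning mixtures of separable dictionaries for tensor data: Analysis and algorithms," arXiv:1903.09284.

[6] G.-J. Peng, "Separation-dependent inverse stability and minimax calibration of Bernoulli–Gaussian dictionaries," arXiv:2612.26997.

[7] S. Basu and A. Mohammad-Nezhad, "Improved effective Łojasiewicz inequality and applications," arXiv:2211.10034.

[8] V. Strassen, "Relative bilinear complexity and matrix multiplication," *J. Reine Angew. Math.*, vol. 375/376, 1987.

[9] J. H. Hannay and M. V. Berry, "Quantization of linear maps on a torus: Fresnel diffraction by a periodic grating," *Physica D*, vol. 1, 1980.

[10] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
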